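\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Def}{Definition}
\newtheorem*{Thm-hier}{Theorem~\ref{thm:hier}}
\newtheorem*{Thm-many}{Theorem~\ref{thm:many}}
\newtheorem*{Thm-test}{Theorem~\ref{thm:test}}
\newtheorem*{Thm-lock}{Theorem~\ref{thm:lock}}

\newcommand\h{\mathcal{H}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cO{\mathcal{O}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cS{\mathcal{S}}
\newcommand\cW{\mathcal{W}}
\newcommand\mbC{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\ket[1]{| #1 \rangle}
\newcommand\bra[1]{\langle #1 |}
\newcommand\qip[2]{\langle #1 | #2 \rangle}
\newcommand\tr{\mathrm{tr}}
\newcommand\F{\mathsf{F}}
\newcommand\qcomm{\mathsf{QComm}}
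\newcommand\qcorr{\mathsf{QCorr}}

\begin{document}

\title{A Round Hierarchy for Generating Tripartite Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
Two parties who share nothing and want to generate a known quantum state gain nothing from interaction: one message is optimal. For three parties, bounds of Jain, Wei, Yao and Zhang imply that one round is optimal up to a factor of $4/3$. We ask whether further rounds help, and how many are needed. A round consists of simultaneous quantum messages of fixed lengths, and all communication is counted. We prove the following.
\begin{enumerate}
\item For every $r$ and every even $n$, there is a tripartite pure state with $n$ qubits per party that can be generated exactly in $r+1$ rounds with $3n/2+O(r^2\log n)$ qubits, while $r$ rounds require $2n-O(r^2\log n)$ qubits, even for fidelity $n^{-r}$. So for each fixed $r$ and $n\to\infty$, the $(r+1)$-st round can save the entire factor $4/3$.

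\item For some such states, coming within any fixed factor smaller than $7/6$ of the optimal communication takes $\Omega(n/\log n)$ rounds. An optimal protocol never needs more than $2n$.

\item For tripartite pure states with maximally mixed marginals, a generation protocol can be turned into a distributed test for the state. The test has the same number of rounds and passes the state with probability $n^{-O(r)}$. Up to logarithmic terms per round, its cost depends only on how far the protocol exceeds the rank lower bound $3n/2$.
\end{enumerate}
The states are obtained by the probabilistic method.
\end{abstract}

\section{Introduction}

Suppose that several parties share nothing and want to end up with a quantum state $\rho$ that all of them know. The least number of qubits that they must exchange is the \emph{quantum communication complexity} $\qcomm(\rho)$. A related quantity is the \emph{quantum correlation complexity} $\qcorr(\rho)$, the least total number of qubits in a shared seed state from which $\rho$ can be obtained by local operations. For two parties, these measures were studied by Zhang \cite{Zha12} and by Jain, Shi, Wei and Zhang \cite{JSWZ13}. Both are determined by the least Schmidt rank of a purification. In particular, it is optimal for one party to prepare a seed and send away half of it.

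Jain, Wei, Yao and Zhang \cite{JWYZ14} took up the case of $k$ parties, where the two measures no longer determine each other. They proved that $\frac{k}{k-1}\qcomm(\rho)\le\qcorr(\rho)\le2\qcomm(\rho)$. Their upper bound on $\qcomm$ again comes from a protocol without interaction, in which the party with the largest share of the seed prepares it and hands out the other shares. Their lower bound holds for any number of rounds. This leaves room for interaction to help, and suggests a question that has no content for two parties: \emph{how many rounds does it take to generate a state with the least communication?}

Round hierarchies are known for tasks in which the parties are given something at the start. Examples are computing a function of private inputs \cite{NW93,KNTZ07}, extracting common randomness from a source \cite{BGGS19,GS19}, and transforming a given state by local operations and classical communication \cite{CH17}. Wakakuwa, Soeda and Murao \cite{WSM18} showed that three rounds of classical communication can consume less entanglement than two when a gate is applied to unknown inputs. All of these separations occur for two parties, so their mechanism must be absent from state generation. For the generation of multipartite states, the closest work that we know is by Xu, de Vicente, Sun and Yu \cite{XVSY23}. They count rounds on networks with unlimited entanglement on each link, where many rounds are forced by the shape of a large network. Lower bounds on the amount of entanglement or communication, such as those in \cite{JWYZ14,YSM17,CNSZZ26}, do not depend on the number of rounds. We know of no earlier tradeoff between rounds and communication for generating a state from nothing.

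In this paper we show that three parties, all directly connected, already have an infinite round hierarchy, and that the gap at every level is asymptotically as large as the bounds of \cite{JWYZ14} allow.

\subsection{Bounded-round quantum communication complexity}\label{intro:comm}

We call the parties Alice, Bob and Charlie, and number them $1,2,3$.

\begin{Def}
In one \emph{round}, each party performs a local operation, and then all parties simultaneously send a quantum message to each of the other two. The message lengths are fixed in advance and may be zero. After the last round each party performs a final local operation. We write $\qcomm^{(r)}_\epsilon(\rho)$ for the least total number of qubits sent by an $r$-round protocol that starts with nothing shared and outputs a state $\rho'$ with $\F(\rho,\rho')\ge1-\epsilon$. We omit $\epsilon$ when it is $0$.
\end{Def}

Thus $\qcomm(\rho)=\min_r\qcomm^{(r)}(\rho)$. The results of \cite{JWYZ14} just mentioned give, for every tripartite state $\rho$,
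\begin{equation}\label{eq:43}
\qcomm^{(1)}(\rho)\le\tfrac23\qcorr(\rho)\le\tfrac43\qcomm(\rho).
\end{equation}
We will consider pure states in which each party has $n$ qubits and a maximally mixed marginal, and call them \emph{$n$-balanced}. For these, Theorem 4 of \cite{JWYZ14} and the one-round protocol give
\[
\tfrac32n\le\qcomm(\ket\psi)\le\qcomm^{(1)}(\ket\psi)\le2n .
\]
Our main result says that the complexity can stay at the top of this interval for $r$ rounds and drop to the bottom in the next one.

\begin{Thm}\label{thm:hier}
There is a constant $C$ such that for every $r\ge1$ and every even $n\ge2$, some $n$-balanced state $\ket\psi$ satisfies
\[
\qcomm^{(r+1)}(\ket\psi)\le\tfrac32n+Cr^2\log n
\quad\text{and}\quad
\qcomm^{(r)}_{\epsilon}(\ket\psi)\ge2n-Cr^2\log n
\]
for all $\epsilon\le1-n^{-r}$.
\end{Thm}

The ratio tends to $4/3$ whenever $r=o(\sqrt{n/\log n})$, which is optimal by Eq.~\eqref{eq:43}. With a smaller gap, the hierarchy extends to an almost linear number of rounds.

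\begin{Thm}\label{thm:many}
There is a constant $C$ such that for every $r\ge1$ and every even $n\ge2$, some $n$-balanced state $\ket\psi$ satisfies
\[
\qcomm^{(r+1)}(\ket\psi)\le\tfrac32n+Cr\log n
\quad\text{and}\quad
\qcomm^{(r)}_{1/2}(\ket\psi)\ge\tfrac74n-Cr\log n .
\]
\end{Thm}

\begin{Cor}\label{cor:rounds}
Fix $0<\delta<1/6$. For every large even $n$ there is an $n$-balanced state $\ket\psi$ such that any protocol generating it with fidelity at least $1/2$, using at most $(\frac76-\delta)\qcomm(\ket\psi)$ qubits, has $\Omega(\delta n/\log n)$ rounds.
\end{Cor}

This is tight up to the logarithm, since an optimal protocol sends at most $2n$ qubits and rounds without communication can be dropped.

\subsection{Generating and testing}\label{intro:test}

A generation protocol has no input about which a party could be ignorant. To create one, we run the protocol backwards and regard it as a test for the state.

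\begin{Def}
In an \emph{$r$-round test}, the parties receive their shares of an input state. They also share a pure seed state of $s$ qubits in total, independent of the input. They exchange $q$ qubits in $r$ rounds, and then each party accepts or rejects. The test \emph{accepts} if all three parties do. Its \emph{weight} is $s+2q$.
\end{Def}

The plainly reversed protocol is too expensive for our purpose. The next theorem shows that the $3n/2$ qubits accounted for by the rank bound can be removed from its cost.

\begin{Thm}\label{thm:test}
Let $n\ge2$, $1\le r\le n$ and $0<\eta\le1/2$. Suppose that an $r$-round protocol with $c\le2n$ qubits generates an $n$-balanced state $\ket\psi$ with fidelity at least $n^{-r}$. Then there is an $r$-round test of weight at most
\[
2c-3n+O\big(r\log n+\log(1/\eta)\big)
\]
that accepts $\ket\psi$ with probability at least $n^{-O(r)}$, and accepts every state $\sigma$ with probability at most $\|\sigma\|+\eta$.
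\end{Thm}

So it remains to find states that are cheap to generate in $r+1$ rounds, but need weight about $n$ to test in $r$ rounds. We start from EPR pairs between every two parties. Then, $r$ times in a row, each party scrambles everything it holds with one of $2^\kappa$ unitaries, and gives the $\kappa$-qubit key to the other two. Each layer of keys is hidden inside the next layer.

\begin{Thm}\label{thm:lock}
There is a constant $C_0\ge1$ with the following property. Let $m,r,\kappa$ be positive integers and $0<\theta<1/2$, with $\kappa\ge C_0\log(m/\theta)$ and $6r\kappa\le m$. Put $n=2m+2r\kappa$. Then there are an $n$-balanced state $\ket\psi$ and a state $\sigma$ on the same space such that
\begin{enumerate}
\item $\qcomm^{(r+1)}(\ket\psi)\le\frac32n+3r\kappa$ and $\|\sigma\|=2^{-6m}$;
\item every $r$-round test of weight at most $n-14r\kappa$ that accepts $\sigma$ with probability at most $\theta^4$ accepts $\ket\psi$ with probability at most $9\theta$.
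\end{enumerate}
\end{Thm}

The proof removes one layer of keys together with one round. Quantum round elimination, as in \cite{KNTZ07}, usually shows that the first message is nearly independent of the relevant input and then applies Uhlmann's theorem. Here that fails: the message may be part of a register that is maximally entangled with the other parties. We use instead that, against fixed strategies of the other two parties, the best winning probability is a \emph{concave} function of the first move. We then show that there are few essentially different such strategies.

Several ingredients have well-known ancestors. Hiding many correlations behind a short key is the idea of locking \cite{DHLST04,HHHO05}. The compression in Theorem~\ref{thm:test} is an operator version of the fully quantum Slepian--Wolf protocol \cite{ADHW09}. It is combined with the expander test for EPR pairs of \cite{AHLNSV14} (see also \cite{HL11}), for which we use small-bias sets of Pauli operators \cite{AS04}. To count strategies we represent them as operators \cite{GW07} and sample them by Rudelson's method \cite{Rud99}, in the spirit of the Kraus rank reduction of \cite{LW17}.

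\section{Preliminaries}

Logarithms are to base $2$, and all implied constants are absolute.

\begin{trivlist}
\item{\bf Matrix theory}. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. A \emph{contraction} is a linear map of norm at most $1$. The symbols $\varepsilon_j$ denote independent uniform signs. We need two concentration inequalities.

\begin{Fact}[{\cite[Theorem 1.5]{Tro12}}]\label{fact:series}
Let $a_j$ be fixed $N_1\times N_2$ matrices with $\|\sum_ja_ja_j^\dag\|\le b$ and $\|\sum_ja_j^\dag a_j\|\le b$. Then $\Pr[\|\sum_j\varepsilon_ja_j\|\ge t]\le(N_1+N_2)e^{-t^2/2b}$.
\end{Fact}

Integrating the tail, the maximum of $M$ copies of $\|\sum_j\varepsilon_ja_j\|^2$ has expectation $O(b\log(M(N_1+N_2)))$. We will combine this with the symmetrization inequality $\E\|\sum_j(X_j-\E X_j)\|\le2\E\|\sum_j\varepsilon_jX_j\|$ for independent random matrices $X_j$.

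\begin{Fact}[{\cite[Corollary 17]{MM13}}]\label{fact:haar}
Let $U=(U_1,\dots,U_K)$ be independent Haar-random $h\times h$ unitaries, and let the real function $F$ be $L$-Lipschitz for the metric $(\sum_s\|U_s-U'_s\|_2^2)^{1/2}$. Then $\Pr[F(U)\ge\E F+t]\le e^{-ht^2/12L^2}$.
\end{Fact}

\item{\bf Quantum information}. We write $\ket\phi$ for the standard maximally entangled state of two registers of equal dimension. For a vector $\ket v$, not necessarily normalized, $v_\cS$ is the reduced operator of $\ket v\bra v$ on the factor $\cS$. The fidelity is $\F(\rho,\sigma)=\tr\sqrt{\sigma^{1/2}\rho\sigma^{1/2}}$. By Uhlmann's theorem \cite{NC00}, two states have purifications at trace distance $\sqrt{1-\F^2}$, and two purifications of one state differ by a partial isometry on the purifying register.

We take all local operations to be isometries, with unwanted registers kept by their owner. In a test a party may also apply a contraction. It performs a two-outcome measurement with this contraction as one Kraus operator, and on the other outcome it continues with arbitrary registers and rejects at the end. The acceptance probability is then the squared norm of the vector produced by the contractions.

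\begin{Fact}\label{fact:move}
When a party sends or receives one qubit of a pure state, the rank of its marginal grows by a factor of at most $2$, and so does the operator norm of its marginal.
\end{Fact}

For the norm, this follows from $\rho_{\h\cQ}\preceq2\rho_\h\otimes I_\cQ$ and $\|\rho_\h\|\le2\|\rho_{\h\cQ}\|$ for a qubit $\cQ$. The \emph{size} of a tripartite pure state is the sum of $\lceil\log\mathrm{rank}\rceil$ over its three marginals. This many qubits suffice to store it as a seed.
\end{trivlist}

\section{From Generating a State to Testing It}

In this section we prove Theorem~\ref{thm:test}. A protocol may leave the parties with entangled garbage next to the output, and this garbage must be supplied as a seed when the protocol is reversed. We first bound its size.

\begin{Lem}\label{lem:garbage}
Let $\ket\psi\in\cO_1\otimes\cO_2\otimes\cO_3$ be $n$-balanced. Let $Y_i:\h_i\to\cO_i\otimes\cG_i$ be contractions, where $\dim\h_i=D_i$, and let $\ket v\in\h_1\otimes\h_2\otimes\h_3$ have norm at most $1$. Suppose that the vector $\ket u=\bra\psi(Y_1\otimes Y_2\otimes Y_3)\ket v$ in $\cG_1\otimes\cG_2\otimes\cG_3$ has norm at least $a>0$. Then there is a pure state $\ket\gamma$ with $|\qip\gamma u|\ge a/2$ and size at most
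\[
\log(D_1D_2D_3)-3n+O(\log(2/a)).
\]
\end{Lem}

\begin{proof}
The operator $N_i=\tr_{\cO_i}Y_iY_i^\dag$ has trace at most $D_i$. So the projector $P_i$ onto its eigenvalues above $2^na^2/36$ has rank at most $36D_i/(2^na^2)$. Let $\ket\beta$ be a unit vector with $P_i\ket\beta=0$. Since the marginal of $\ket\psi$ on $\cO_i$ is maximally mixed,
\[
|\qip\beta u|^2\le\big\|Y_i^\dag(\ket\psi\otimes\ket\beta)\big\|^2=2^{-n}\bra\beta N_i\ket\beta\le a^2/36 .
\]
Hence $\|(I-P_i)\ket u\|\le a/6$ for each $i$, and $(P_1\otimes P_2\otimes P_3)\ket u$ has norm at least $a/2$. Normalize it to get $\ket\gamma$.
\end{proof}

\begin{Thm-test}[Restated]
Let $n\ge2$, $1\le r\le n$ and $0<\eta\le1/2$. Suppose that an $r$-round protocol with $c\le2n$ qubits generates an $n$-balanced state $\ket\psi$ with fidelity at least $n^{-r}$. Then there is an $r$-round test of weight at most $2c-3n+O(r\log n+\log(1/\eta))$ that accepts $\ket\psi$ with probability at least $n^{-O(r)}$, and accepts every state $\sigma$ with probability at most $\|\sigma\|+\eta$.
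\end{Thm-test}

\begin{proof}
Split the local operations so that the $6r$ messages are produced one at a time. Each is then produced by an isometry $X:\h\to\h'\otimes\cQ$, where $\h$ is the sender's current space and the message $\cQ$ has $q\ge0$ qubits. The initial spaces are one-dimensional, and received messages are tensored onto the receiver's space. At the end party $i$ applies an isometry $Y_i$ into output and garbage registers. If $\ket\Phi$ is the final vector, we call the norm of $\qip\psi\Phi$ the \emph{amplitude}. It equals the fidelity, so it is at least $n^{-r}$.

\medskip\noindent\emph{Step 1: shrinking the local spaces.}
Go through the maps $X$ in temporal order. The operator $N=\tr_\cQ XX^\dag$ on $\h'$ has trace at most $\dim\h$, rank at most $2^q\dim\h$, and norm at most $2^q$. Let $P_0$ project onto its eigenvalues in $(0,2^{-q}]$. For $1\le j\le q$, let $P_j$ project onto its eigenvalues in $(4^{j-1}2^{-q},4^j2^{-q}]$. Then $X=\sum_jP_jX$. So for some $j$, replacing $X$ by $P_jX$ divides the amplitude by at most $q+1$. Make this replacement, replace $\h'$ by the range of $P_j$, and restrict the next map accordingly. The new $X$ is a contraction with
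\begin{equation}\label{eq:slice}
\|\tr_\cQ XX^\dag\|\le4^j2^{-q},\qquad\dim\h'\le\min\{1,4^{1-j}\}\,2^q\dim\h .
\end{equation}

After all the replacements, the amplitude is at least $a=n^{-r}(2n+1)^{-6r}$, and all local spaces before the maps $Y_i$ have dimension at most $2^c$. Let $J$ be the sum of the chosen indices $j$. Each message multiplies the receiver's dimension by $2^q$. So by Eq.~\eqref{eq:slice}, the domains of the $Y_i$ have dimensions with $D_1D_2D_3\le4^{c-J+6r}$. Lemma~\ref{lem:garbage} gives a state $\ket\gamma$ of size
\begin{equation}\label{eq:seed}
s\le2c-2J-3n+O(r\log n)
\end{equation}
such that the adjoint of the modified protocol maps $\ket\psi\ket\gamma$ to a scalar of modulus at least $a/2$. In the adjoint protocol, the parties apply the $Y_i^\dag$ and then take the rounds in reverse order. Each message $\cQ$ is returned to the party that produced it, who applies $X^\dag$.

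\medskip\noindent\emph{Step 2: returning $j$ qubits instead of $q$.}
For each message, let $\cQ'$ have $j$ qubits, and let $\cQ''$ and $\cE$ have dimension $e=2^{q-j}$. Let $G:\cQ'\otimes\cQ''\to\cQ$ have independent uniform entries $\pm2^{-q/2}$, so that $\E\,GG^\dag=I$. Define $Z:\h'\otimes\cQ'\to\h\otimes\cE$ by
\[
Z(\ket x\ket y)=\sqrt e\,\sum_{b=1}^eX^\dag\big(\ket x\otimes G(\ket y\ket b)\big)\otimes\ket b .
\]
Then
\begin{equation}\label{eq:simulate}
\bra\phi_{\cE\cQ''}\,Z\,G^\dag=X^\dag GG^\dag .
\end{equation}
The matrix $Z$ is a sum of fixed matrices with independent signs, and
\[
\E\,Z^\dag Z=\frac{e^2}{2^q}\,\tr_\cQ(XX^\dag)\otimes I_{\cQ'}\preceq I,\qquad
\E\,ZZ^\dag=X^\dag X\otimes I_\cE\preceq I,
\]
by Eq.~\eqref{eq:slice}. Fact~\ref{fact:series} shows that $\E\|Z\|^2$ and $\E\|G\|^2$ are $O(n)$. Hence $\E\|Z\|\|G\|=O(n)$.

Choose the matrices $G$ independently for the different messages. Let $\alpha$ be the scalar obtained from $\ket\psi\ket\gamma$ when every $X^\dag$ in the adjoint protocol is replaced by $X^\dag GG^\dag$. Then $|\E\alpha|\ge a/2$, while $\E\prod\|Z\|\|G\|\le n^{O(r)}$, where the product is over messages. So there is a choice with
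\[
|\alpha|\ge n^{-O(r)}\prod\|Z\|\|G\|\quad\text{and}\quad\alpha\ne0 .
\]
Fix it. In the test, the holder of $\cQ$ applies $G^\dag/\|G\|$, keeps $\cQ''$, and sends only $\cQ'$. The other party applies $Z/\|Z\|$ in place of $X^\dag$ and keeps $\cE$. This takes $r$ rounds and $J$ qubits. With the seed $\ket\gamma$ fixed, it defines a contraction $\Lambda$ from the input space to the tensor product of all the pairs $\cE\otimes\cQ''$. By Eq.~\eqref{eq:simulate}, $|\bra\phi\Lambda\ket\psi|\ge n^{-O(r)}$, where $\ket\phi$ now denotes the product of the maximally entangled states of all these pairs.

\medskip\noindent\emph{Step 3: checking the pairs.}
For each ordered pair of parties, group the registers $\cQ''$ kept by the first, and the matching registers $\cE$ kept by the second. Each group has at most $2n$ qubits. For a Pauli operator $P$, the operator $P\otimes\bar P$ fixes $\ket\phi$ and is diagonal in the Bell basis. If $P$ is uniformly random, its eigenvalue on any other Bell state is a uniform sign. By Hoeffding's inequality and a union bound, there are $L=O(n/\eta)$ Pauli operators such that $\frac1L\sum_lP_l\otimes\bar P_l$ has norm at most $\sqrt\eta$ on the complement of $\ket\phi$.

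The first party already holds all its registers $\cQ''$ before the messages of the last round are sent. It prepares $L^{-1/2}\sum_l\ket l$, applies $P_l$ controlled on $l$, and sends the control register in that round. The second party, after its last map $Z$, applies $\bar P_l$ controlled on $l$ and projects the control onto its initial state. This implements $\frac1L\sum_lP_l\otimes\bar P_l$.

The product $T$ of these six operators satisfies $\ket\phi\bra\phi\preceq T^\dag T\preceq\ket\phi\bra\phi+\eta I$. So $\ket\psi$ is accepted with probability at least $n^{-O(r)}$, and $\sigma$ with probability at most $\bra\phi\Lambda\sigma\Lambda^\dag\ket\phi+\eta\le\|\sigma\|+\eta$. The weight is $s+2J+O(\log(n/\eta))$, and Eq.~\eqref{eq:seed} finishes the proof.
\end{proof}

\section{Testing Locked States}

In this section we prove Theorem~\ref{thm:lock}. Throughout, $d=4^m$ and $K=2^\kappa$.

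\subsection*{The states.}

A \emph{lock} on a register $\h$ is a tuple $U=(U_1,\dots,U_K)$ of unitaries on $\h$. To apply it, the owner of $\h$ performs the isometry
\[
\ket x\mapsto\frac1{\sqrt K}\sum_{s=1}^KU_s\ket x\otimes\ket s\ket s
\]
and sends one copy of the key $s$ to each of the other two parties, keeping none. In a \emph{locking round}, all three parties simultaneously apply a lock to their whole register, and then append the two keys that they receive. This costs $6\kappa$ qubits.

Let $\ket{\psi_0}$ consist of $m$ EPR pairs between every two parties, so that each party has dimension $d$. Let $\sigma_0=I/d^3$. For $1\le t\le r$, obtain $\ket{\psi_t}$ and $\sigma_t$ from $\ket{\psi_{t-1}}$ and $\sigma_{t-1}$ by the same locking round, whose locks will be chosen below.

Each key that Alice receives has its other copy with a different party. So in her marginal the two keys are classical and uniform. Conditioned on them, Bob and Charlie have only applied local unitaries. By induction, \emph{every party's marginal in $\ket{\psi_t}$ and in $\sigma_t$ is maximally mixed}, of dimension $dK^{2t}$.

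\subsection*{Random locks and concave functions.}

In the next two lemmas, $\h$ and $\cG$ are spaces with $\dim\cG\le\dim\h=h$, and $K\ge2$. The $U_s$ are independent Haar-random unitaries on $\h$, and $T=K^{-1/2}\sum_sU_s\otimes\ket s$ is an isometry from $\h$ to $\h\otimes\mbC^K$.

\begin{Lem}\label{lem:compress}
Let $0\preceq Y\preceq I$ act on $\h\otimes\mbC^K\otimes\cG$, and let $\bar Y=\frac1{hK}\tr_{\h\otimes\mbC^K}Y$. Then
\[
\E\,\|T^\dag YT-I_\h\otimes\bar Y\|=O\big(K^{-1/3}\log2h\big).
\]
\end{Lem}

\begin{proof}
Write $T^\dag YT=\frac1K\sum_{s,s'}U_s^\dag Y_{ss'}U_{s'}$. The terms with $s=s'$ are independent, have norm at most $1/K$, and their sum has mean $I\otimes\bar Y$. By symmetrization and Fact~\ref{fact:series}, the expected deviation of their sum is $O(\sqrt{\log(2h)/K})$.

For $S\subseteq\{1,\dots,K\}$, let $T_S=K^{-1/2}\sum_{s\in S}U_s\otimes\ket s$. The sum of the terms with $s\ne s'$ is four times the average of $Z=T_S^\dag YT_{S^c}$ over all $S$. So we fix $S$ and bound $\E\|Z\|$. Note that $\|Z\|\le1$.

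Let $\mathcal F_j$ be the set of unit vectors in $\h\otimes\cG$ with exactly $j$ nonzero Schmidt coefficients, all equal. A unit vector with Schmidt coefficients $\mu_1\ge\mu_2\ge\cdots$ is a combination of one vector from each $\mathcal F_j$, with nonnegative coefficients $\sqrt j(\mu_j-\mu_{j+1})$. These sum to at most $\sum_j\mu_j/\sqrt j\le\sqrt{1+\ln h}$. Therefore
\begin{equation}\label{eq:flat}
\|Z\|\le(1+\ln h)\max_{i,j}\ \sup_{u\in\mathcal F_i,\,v\in\mathcal F_j}|\bra uZ\ket v| .
\end{equation}
A member of $\mathcal F_j$ is described by two orthonormal families of $j$ vectors. If we pass to two other such families, moving each vector by at most $\delta$, the member moves by at most $2\delta$. Hence $\mathcal F_j$ has a $K^{-1/2}$-net of cardinality $K^{O(hj)}$.

Fix $u\in\mathcal F_i$ and $v\in\mathcal F_j$ with $i\ge j$, and condition on the $U_s$ with $s\notin S$. As a function of the remaining unitaries, $\bra uZ\ket v$ has mean zero. It is $(Ki)^{-1/2}$-Lipschitz, because $\|u_\h\|=1/i$. If $j>i$, exchange the roles of $S$ and $S^c$. In both cases, Fact~\ref{fact:haar} applied to the real and imaginary parts gives
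\[
\Pr\big[|\bra uZ\ket v|\ge t\big]\le4e^{-hK\max(i,j)t^2/24}.
\]
Take $t$ to be a large constant times $\sqrt{\log K/K}$. By a union bound over $i$, $j$ and the nets, the maximum in Eq.~\eqref{eq:flat} is at most $t+2K^{-1/2}$, except with probability $1/K$. The lemma follows.
\end{proof}

The next lemma says that, for a concave objective, a state prepared \emph{with knowledge of the lock} is hardly better than one in which $\h$ and the key are maximally mixed and independent of the rest.

\begin{Lem}\label{lem:concave}
Let $f$ be a concave function from the states on $\h\otimes\mbC^K\otimes\cG$ to $[0,1]$, such that $|f(\tau)-f(\tau')|\le\sqrt{1-\F(\tau,\tau')^2}$. Let $\mathcal C$ be a nonempty compact convex set of states on $\cG$, and put $\pi=I_{\h\otimes\mbC^K}/(hK)$. Then
\[
\E\sup_{\tau:\ \tau_\cG\in\mathcal C}f(T\tau T^\dag)\le\max_{\xi\in\mathcal C}f(\pi\otimes\xi)+O\big(K^{-1/6}\sqrt{\log2h}\big),
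\]
where $\tau$ ranges over states on $\h\otimes\cG$.
\end{Lem}

\begin{proof}
Let $y$ be any number larger than the maximum on the right. The closed convex set $\{(\tau,z):z\le f(\tau)\}$ is disjoint from the compact convex set $\{(\pi\otimes\xi,y):\xi\in\mathcal C\}$, so a hyperplane separates them strictly. It is not vertical, since each $\pi\otimes\xi$ is in the domain of $f$. This gives a Hermitian $Y$ with
\[
f(\tau)\le\tr(Y\tau)\ \text{ for all states }\tau,\qquad\tr\big(Y(\pi\otimes\xi)\big)\le y\ \text{ for all }\xi\in\mathcal C .
\]
As $f\ge0$, we have $Y\succeq0$.

We now truncate $Y$. For $b>0$, let $P$ project onto the eigenvalues of $Y$ above $b$, and let $Y_b=Y(I-P)+bP$. We claim that for all $\tau$,
\begin{equation}\label{eq:trunc}
f(\tau)\le\tr(Y_b\tau)+1/b .
\end{equation}
Put $p=\tr(P\tau)$. If $p=1$, the claim holds because $b+1/b\ge1$. Otherwise let $\tau'=(I-P)\tau(I-P)/(1-p)$. Projecting a purification of $\tau$ shows that $\F(\tau,\tau')^2\ge1-p$. So
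\[
f(\tau)\le f(\tau')+\sqrt p\le(1-p)f(\tau')+2\sqrt p\le\tr\big(Y(I-P)\tau\big)+bp+1/b,
\]
which is Eq.~\eqref{eq:trunc}.

Since $Y_b\preceq Y$, we have $\tr(\bar Y_b\xi)\le y$ for $\xi\in\mathcal C$. Thus, whenever $\tau_\cG\in\mathcal C$,
\[
f(T\tau T^\dag)\le y+1/b+\|T^\dag Y_bT-I\otimes\bar Y_b\| .
\]
Apply Lemma~\ref{lem:compress} to $Y_b/b$, and choose $b=K^{1/6}/\sqrt{\log2h}$.
\end{proof}

\subsection*{Counting environments.}

An \emph{environment} for Alice is all of a test except her own operations. It consists of the sizes of the seed shares and messages, the seed, and the operations of Bob and Charlie. Those operations have far more parameters than a lock has. We will show that, as seen by Alice, about $d^2$ parameters suffice. The tool is the following sampling lemma.

\begin{Lem}\label{lem:sample}
Let $\ket v\in\cS\otimes\cP\otimes\cP'$ satisfy $\|v_\cS\|\le2$, and put $b=\max\{1,\|v_{\cP'}\|\}$. Let $G:\cP\to\mbC^M$ have independent uniform entries $\pm M^{-1/2}$, and let $\ket{\tilde v}=G\ket v$. Suppose that $\ell\ge\log(2M\dim(\cS\otimes\cP\otimes\cP'))$ and $M\ge\ell^2b$. Then
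\[
\E\|\tilde v_\cS-v_\cS\|=O\big(\ell\sqrt{b/M}\big),\qquad
\E\|\tilde v_{\mbC^M}\|=O(\ell)\max\big\{\|v_\cP\|,\ \qip vv/M\big\}.
\]
\end{Lem}

\begin{proof}
For each basis vector $\ket a$ of $\cP$, view $\qip av$ as a matrix $v_a$ from $\cP'$ to $\cS$. Then $\sum_av_av_a^\dag=v_\cS$ and $\sum_av_a^\dag v_a=v_{\cP'}^T$. We have $\tilde v_\cS=\frac1M\sum_{j=1}^MW_jW_j^\dag$, where the $W_j$ are independent copies of $\sum_a\varepsilon_av_a$. By Fact~\ref{fact:series}, $\E\max_j\|W_j\|^2=O(\ell b)$. Let $\delta=\E\|\tilde v_\cS-v_\cS\|$. Symmetrization, Fact~\ref{fact:series} and the Cauchy--Schwarz inequality give
\[
\delta\le\frac{O(\sqrt\ell)}M\,\E\Big[\max_j\|W_j\|\cdot\Big\|\sum_jW_jW_j^\dag\Big\|^{1/2}\Big]\le O\big(\ell\sqrt{b/M}\big)\sqrt{\delta+2}.
\]
As $\ell\sqrt{b/M}\le1$, the first bound follows.

For the second, $\|\tilde v_{\mbC^M}\|=\|A\|^2$ with $A=Gv_\cP^{1/2}$. Apply Fact~\ref{fact:series}, using $\E A^\dag A=v_\cP$ and $\E AA^\dag=\qip vv\,I/M$.
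\end{proof}

\begin{Lem}\label{lem:net}
Let $2^{-m}\le\epsilon\le1/2$. Consider tests with at most $2m$ rounds and weight at most $2m$, for inputs of local dimension $d$. Their environments can be divided into at most $\exp(O(m^4d^2/\epsilon^2))$ classes with the following property. Two environments in one class have the same register sizes, and for every strategy of Alice, their probabilities of accepting $\ket{\psi_0}$ differ by at most $\epsilon$, and so do their probabilities of accepting $\sigma_0$.
\end{Lem}

\begin{proof}
We give each environment a description of $O(m^4d^2/\epsilon^2)$ bits, from which both probabilities can be computed to within $\epsilon/2$ for every strategy of Alice. The register sizes take $O(m\log2m)$ bits. Let $w_i$ be the number of qubits that party $i$ sends, receives, or holds in the seed. The weight is $w_1+w_2+w_3$, so
\begin{equation}\label{eq:weight}
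2^{w_1+w_2+w_3}\le d .
\end{equation}

\medskip\noindent\emph{Step 1: the environment as an operator.}
Let $\ket\Gamma\in\cS_1\otimes\cS_2\otimes\cS_3$ consist of $\ket{\psi_0}$, the seed, and one EPR pair between sender and receiver for each transmitted qubit. Here $\dim\cS_i=d2^{w_i}$. Sending a qubit has the same effect as applying the functional $2\bra\phi$ to that qubit and the sender's half of its EPR pair. Hence the accepted part of the final state is $(X_1\otimes X_2\otimes X_3)\ket\Gamma$, where the linear map $X_i:\cS_i\to\cP_i$ depends only on the strategy of party $i$. We may take $\dim\cP_i\le\dim\cS_i\le d^2$, and $\|X_i\|\le d$. Put
\[
\ket\Psi=(I\otimes X_2\otimes X_3)\ket\Gamma,\qquad\Omega=\Psi_{\cS_1},\qquad R=X_1^\dag X_1,\qquad N=\dim\cS_1 .
\]
The acceptance probability is $\tr(R\Omega)$. Also $\tr(R)/N\le1$, because this is the probability that Alice accepts when her input, her seed share and all her incoming qubits are maximally mixed and independent. So $\Sigma=\Omega+I/N$ satisfies $\tr(R\Sigma)\le2$.

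The vector $\ket\Psi$ is the accepted part of a physical experiment, in which Alice stores all that she gets and sends only halves of fresh EPR pairs. Bob's and Charlie's marginals start with norm at most $1/d$. By Fact~\ref{fact:move}, $\|\Psi_{\cP_i}\|\le2^{w_i}/d$ for $i=2,3$.

\medskip\noindent\emph{Step 2: sampling the private registers.}
Let $\ket v=\Sigma^{-1/2}\ket\Psi$. Since $\Omega\preceq\Sigma$ and $\Sigma^{-1}\preceq NI$,
\[
\|v_{\cS_1}\|\le1,\qquad\qip vv\le N,\qquad\|v_{\cP_i}\|\le2^{w_1+w_i}\quad(i=2,3).
\]
Let $B$ be an integer parameter, and put $M_i=Bd/2^{w_i}$. By Eq.~\eqref{eq:weight},
\[
\max\{1,\|v_{\cP_3}\|\}\le M_2/B,\qquad\max\{1,\|v_{\cP_2}\|,N/M_2\}\le M_3/B .
\]
Apply Lemma~\ref{lem:sample} with $\cS=\cS_1$, $\cP=\cP_2$, $M=M_2$ and $\ell=O(m+\log B)$. By Markov's inequality, some $G_2$ changes the reduced operator on $\cS_1$ by $O(\ell/\sqrt B)$, and leaves a reduced operator of norm $O(\ell M_3/B)$ on $\mbC^{M_2}$. Apply the lemma again to the resulting vector, with $\cP=\cP_3$, $\cP'=\mbC^{M_2}$ and $M=M_3$. Some $G_3$ changes the reduced operator on $\cS_1$ by a further $O(\ell^{3/2}/\sqrt B)$. If $B$ is a large constant times $m^3/\epsilon^2$, the hypotheses of the lemma hold both times, and the total change is at most $\epsilon/8$.

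Let $\tilde\Omega$ be the reduced operator of $(I\otimes G_2X_2\otimes G_3X_3)\ket\Gamma$ on $\cS_1$. We have shown that
\[
-\tfrac\epsilon8\Sigma\preceq\tilde\Omega-\Omega\preceq\tfrac\epsilon8\Sigma,
\]
and so $|\tr R(\tilde\Omega-\Omega)|\le\epsilon/4$ for every strategy of Alice.

\medskip\noindent\emph{Step 3: the description.}
The operator $\tilde\Omega$ is determined by the seed, which has at most $d$ entries, and by the matrices $G_2X_2$ and $G_3X_3$, which have $Bd^2$ entries each. All these entries have modulus $2^{O(m)}$. Recording them with $O(m)$ bits each determines $\tilde\Omega$ to within $\epsilon/(4N)$ in norm, which adds an error of at most $\epsilon/4$.

For the input $\sigma_0$, the operator corresponding to $\Omega$ is the tensor product of $I/d$ with an operator of dimension $2^{w_1}\le d$. We record the at most $d^2$ entries of the latter directly, with $O(m)$ bits each.
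\end{proof}

\subsection*{Round elimination.}

The last lemma is the base case.

\begin{Lem}\label{lem:base}
If a zero-round test accepts $\ket{\psi_0}$ with probability $p$ and $\sigma_0$ with probability $p'$, then $p\le4\theta^{-3}p'+4\theta$ for every $\theta>0$.
\end{Lem}

\begin{proof}
Let $\ket\gamma$ be the seed and $0\preceq R_i\preceq I$ the accepting operator of party $i$. Let $\bar R_i$ be the partial trace of $R_i/d$ over the input, so that $p'=\bra\gamma\bar R_1\otimes\bar R_2\otimes\bar R_3\ket\gamma$. Let $P_i$ project onto the eigenvalues of $\bar R_i$ that are at least $\theta$. Split $\ket\gamma$ into the orthogonal vectors
\[
\ket{\gamma_0}=P_1P_2P_3\ket\gamma,\quad\ket{\gamma_1}=(I-P_1)\ket\gamma,\quad\ket{\gamma_2}=P_1(I-P_2)\ket\gamma,\quad\ket{\gamma_3}=P_1P_2(I-P_3)\ket\gamma .
\]
Then $\qip{\gamma_0}{\gamma_0}\le\theta^{-3}p'$. For $i\ge1$, the marginal of party $i$ in $\ket{\psi_0}$ is maximally mixed. So the expectation of $R_1\otimes R_2\otimes R_3\preceq R_i$ in $\ket{\psi_0}\ket{\gamma_i}$ is at most $\bra{\gamma_i}\bar R_i\ket{\gamma_i}\le\theta\qip{\gamma_i}{\gamma_i}$. Now apply the Cauchy--Schwarz inequality to the four terms.
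\end{proof}

\begin{Thm-lock}[Restated]
There is a constant $C_0\ge1$ with the following property. Let $m,r,\kappa$ be positive integers and $0<\theta<1/2$, with $\kappa\ge C_0\log(m/\theta)$ and $6r\kappa\le m$. Put $n=2m+2r\kappa$. Then there are an $n$-balanced state $\ket\psi$ and a state $\sigma$ on the same space such that
\begin{enumerate}
\item $\qcomm^{(r+1)}(\ket\psi)\le\frac32n+3r\kappa$ and $\|\sigma\|=2^{-6m}$;
\item every $r$-round test of weight at most $n-14r\kappa$ that accepts $\sigma$ with probability at most $\theta^4$ accepts $\ket\psi$ with probability at most $9\theta$.
\end{enumerate}
\end{Thm-lock}

\begin{proof}
We take $\ket\psi=\ket{\psi_r}$ and $\sigma=\sigma_r$. For any choice of locks, $\ket\psi$ is $n$-balanced. It is generated by one round that distributes $\ket{\psi_0}$ and $r$ locking rounds, with $3m+6r\kappa=\frac32n+3r\kappa$ qubits. Locking is isometric, so $\|\sigma\|=d^{-3}=2^{-6m}$. It remains to choose the locks so that the second item holds.

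Put $\lambda=4\theta^{-3}$ and $\epsilon=\theta/(9r(1+\lambda))\ge\theta^4/(45m)$. By taking $C_0$ large, we can ensure that $K\ge(C'm/\epsilon)^6$ for any prescribed constant $C'\ge1$. In particular $\epsilon\ge1/K\ge2^{-m}$.

In the \emph{game at level $t$}, the input is $\ket{\psi_t}$ with probability $1/(1+\lambda)$, and $\sigma_t$ otherwise. The parties win if they accept in the first case or reject in the second. A test with acceptance probabilities $p$ and $p'$ in the two cases wins with probability $(p-\lambda p'+\lambda)/(1+\lambda)$. Let $\nu_t$ be the supremum of the winning probability over $t$-round tests of weight at most $2m-12t\kappa$. By Lemma~\ref{lem:base}, $\nu_0\le(4\theta+\lambda)/(1+\lambda)$. We will choose the locks so that
\begin{equation}\label{eq:step}
\nu_t\le\nu_{t-1}+9\epsilon\qquad(1\le t\le r).
\end{equation}
This suffices. Indeed, $2m-12r\kappa=n-14r\kappa$, so every test in the second item has $p-\lambda p'\le4\theta+9r\epsilon(1+\lambda)=5\theta$. If $p'\le\theta^4$, then $p\le9\theta$.

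\medskip\noindent\emph{Step 1: hybrid games.}
Suppose that the locks below level $t$ have been chosen. For $X\subseteq\{1,2,3\}$, the \emph{$X$-game} starts with the input of the game at level $t-1$. It continues with a \emph{key round}, followed by a $t$-round test of weight at most $2m-12t\kappa$. In the key round, the parties in $X$ apply their level-$t$ locks. The other parties are \emph{blind}. A blind party prepares $K^{-1/2}\sum_s\ket s\ket s\ket s$, keeps one copy and sends the other two. It may not act on its input register in the key round or in the first round of the test. Let $\nu(X)$ be the supremum of the winning probability.

Clearly $\nu(\{1,2,3\})=\nu_t$. Also $\nu(\emptyset)\le\nu_{t-1}$. To see this, note that when everyone is blind, the key round and the first round produce a pure state independent of the input. It can serve as the seed of a $(t-1)$-round test. By Fact~\ref{fact:move}, its size exceeds that of the old seed by at most twice the communication in these two rounds. So the weight grows by at most $12\kappa$.

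We choose the three locks of level $t$ one after another. To get Eq.~\eqref{eq:step}, it is enough to show the following: given the locks of the parties in $X$, a party $i\notin X$ has a lock with $\nu(X\cup\{i\})\le\nu(X)+3\epsilon$. By symmetry let this party be Alice. Let $\h$ be her input register, of dimension $h\ge d$, and let her lock $U$ be Haar-random. For an environment $\Theta$ allowed in the $X$-game, let $F_\Theta(U)$ be the supremum of the winning probability over Alice's strategies in the $(X\cup\{1\})$-game. Thus $\nu(X\cup\{1\})=\sup_\Theta F_\Theta(U)$, and the set of allowed $\Theta$ does not depend on $U$.

\medskip\noindent\emph{Step 2: a fixed environment.}
We claim that $\E F_\Theta(U)\le\nu(X)+\epsilon$ for each $\Theta$.

Let Bob and Charlie carry out their part of the key round first. Let $\cE$ consist of Alice's seed share and the two keys that she receives. Whether or not Bob and Charlie are blind, these keys are classical, uniform and independent in her marginal. So this marginal is $I_\h/h\otimes\omega_\cE$, with the same $\omega_\cE$ for both inputs. Let $\h'$ and $\cE'$ be copies of $\h$ and $\cE$, and let $\ket\omega_{\cE\cE'}$ purify $\omega_\cE$. For each of the two inputs, the joint state can then be obtained from $\ket\phi_{\h\h'}\ket\omega_{\cE\cE'}$ by a channel from $\h'\otimes\cE'$ to the registers of Bob and Charlie.

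Let $\cQ$ consist of Alice's two messages in the first round of the test, and put $\cG=\cE'\otimes\cQ$. Identify the span of her outgoing key states $\ket s\ket s$ with $\mbC^K$. For any state $\tau$ on $\h'\otimes\mbC^K\otimes\cG$, consider the following continuation of the game, in which Alice holds a purification of $\tau$. The channel belonging to the random input is applied to $\h'\otimes\cE'$, and the keys in $\mbC^K$ are delivered. Bob and Charlie perform their first-round operations, all first-round messages are delivered, and the test goes on according to $\Theta$. Let $f(\tau)$ be the supremum of the winning probability over Alice's remaining operations.

By Uhlmann's theorem, $f$ does not depend on the purification, and $|f(\tau)-f(\tau')|\le\sqrt{1-\F(\tau,\tau')^2}$. Moreover $f$ is concave: a mixture of two states has a purification in which Alice holds a flag that identifies the component, and she can choose her strategy according to the flag. Let $\mathcal C$ be the set of states $\xi$ on $\cG$ with $\xi_{\cE'}=\omega_{\cE'}$. We compare two kinds of first move.
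\begin{itemize}
\item Suppose that Alice applies the lock and then an isometry $V:\h\otimes\cE\to\cW\otimes\cQ$, which may depend on $U$. Applying $U_s$ to one half of $\ket\phi$ is the same as applying $U_s^T$ to the other. So she produces the state $T\tau T^\dag$, where $T=K^{-1/2}\sum_sU_s^T\otimes\ket s$ acts on $\h'$, and $\tau$ is the marginal of $V\ket\phi\ket\omega$ on $\h'\otimes\cG$. We have $\tau_\cG\in\mathcal C$, and the $U_s^T$ are independent and Haar-random.
\item For any $\xi\in\mathcal C$, some isometry on $\cE$ maps $\ket\omega$ to a purification of $\xi$. A blind Alice who applies it holds a purification of $\pi\otimes\xi$, where $\pi$ is maximally mixed on $\h'\otimes\mbC^K$. Hence $f(\pi\otimes\xi)\le\nu(X)$.
\end{itemize}
The weight bound gives $\dim\cG\le d\le h$, and $\log h\le n\le3m$. So Lemma~\ref{lem:concave} yields $\E F_\Theta(U)\le\nu(X)+O(K^{-1/6}\sqrt m)\le\nu(X)+\epsilon$, as claimed.

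\medskip\noindent\emph{Step 3: all environments.}
Alice's marginal on $\h$ is maximally mixed. So replacing $U$ by $U'$ moves a purification of the joint state after her lock by $(\frac1{Kh}\sum_s\|U_s-U'_s\|_2^2)^{1/2}$. Therefore $F_\Theta$ is $(Kh)^{-1/2}$-Lipschitz, and Fact~\ref{fact:haar} gives
\[
\Pr\big[F_\Theta(U)>\nu(X)+2\epsilon\big]\le e^{-Kd^2\epsilon^2/12}.
\]

Now count the $t-1$ earlier locking rounds and the key round as part of the parties' strategies. The whole game becomes a test for $\ket{\psi_0}$ against $\sigma_0$, with $2t\le2m$ rounds and weight at most $2m$. Lemma~\ref{lem:net} divides its environments into $\exp(O(m^4d^2/\epsilon^2))$ classes, which do not depend on $U$. Within a class, the values $F_\Theta(U)$ differ by at most $\epsilon$ for every $U$. Pick one allowed environment from each class that contains one. Since $K\ge(C'm/\epsilon)^6$, a union bound gives a lock $U$ with $F_\Theta(U)\le\nu(X)+2\epsilon$ for all the picked environments. For this lock, $\nu(X\cup\{1\})\le\nu(X)+3\epsilon$.
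\end{proof}

\section{Bounded-Round Communication Complexity of Tripartite States}

In this section we deduce the results of Section~\ref{intro:comm}.

\begin{Thm-hier}[Restated]
There is a constant $C$ such that for every $r\ge1$ and every even $n\ge2$, some $n$-balanced state $\ket\psi$ satisfies $\qcomm^{(r+1)}(\ket\psi)\le\frac32n+Cr^2\log n$ and $\qcomm^{(r)}_\epsilon(\ket\psi)\ge2n-Cr^2\log n$ for all $\epsilon\le1-n^{-r}$.
\end{Thm-hier}

\begin{proof}
If $Cr^2\log n\ge2n$, take $n/2$ EPR pairs between every two parties. So we may assume that $r^2\log n<2n/C$, with $C$ as large as we like.

Let $n^{-C_1r}$ be the lower bound on the acceptance probability in Theorem~\ref{thm:test}. Put
\[
\theta=n^{-C_1r}/10,\qquad\kappa=\lceil C_0\log(n/\theta)\rceil=O(r\log n),\qquad m=n/2-r\kappa .
\]
For large $C$ we have $6r\kappa\le m$, and Theorem~\ref{thm:lock} supplies $\ket\psi$ and $\sigma$. The upper bound is its first item. Also $\|\sigma\|=2^{-6m}\le2^{-36\kappa}\le\theta^4/2$.

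Suppose that an $r$-round protocol with $c\le2n$ qubits reaches fidelity $n^{-r}$. Apply Theorem~\ref{thm:test} with $\eta=\theta^4/2$. The resulting test accepts $\sigma$ with probability at most $\theta^4$, and $\ket\psi$ with probability at least $10\theta$. By the second item of Theorem~\ref{thm:lock}, its weight exceeds $n-14r\kappa$. Hence
\[
2c-3n+O(r\log n)>n-14r\kappa,
\]
and so $c\ge2n-O(r^2\log n)$.
\end{proof}

The error term is quadratic in $r$ because the test of Theorem~\ref{thm:test} succeeds only with probability $n^{-O(r)}$, which forces long keys. To handle more rounds, we use a heavier test that succeeds with constant probability.

\begin{Thm-many}[Restated]
There is a constant $C$ such that for every $r\ge1$ and every even $n\ge2$, some $n$-balanced state $\ket\psi$ satisfies $\qcomm^{(r+1)}(\ket\psi)\le\frac32n+Cr\log n$ and $\qcomm^{(r)}_{1/2}(\ket\psi)\ge\frac74n-Cr\log n$.
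\end{Thm-many}

\begin{proof}
As before, we may assume that $r\log n<2n/C$. Take $\ket\psi$ and $\sigma$ from Theorem~\ref{thm:lock}, with $\theta=1/200$, $\kappa=\lceil C_0\log(n/\theta)\rceil$ and $m=n/2-r\kappa$. This gives the upper bound.

Suppose that an $r$-round protocol with $c$ qubits reaches fidelity $1/2$, and let $\ket\Phi$ be its final state. By Fact~\ref{fact:move}, the product of the three local ranks of $\ket\Phi$ is at most $4^c$. Lemma~\ref{lem:garbage} gives a state $\ket\gamma$ of size at most $2c-3n+O(1)$ such that $\ket\psi\ket\gamma$ has overlap at least $1/4$ with $\ket\Phi$.

Put $q=\max\{0,c-3m+16\}$. Since $m\ge6$, we have $q\le c$. Order the transmitted qubits in time, breaking ties within a round arbitrarily, and let $\ket{\Phi'}$ be the state just before the last $q$ of them move. Then $\ket\Phi=W\ket{\Phi'}$ for an isometry $W$. Let $\Pi$ be the tensor product of the projectors onto the supports of the three marginals of $\ket{\Phi'}$. Its rank is at most $4^{c-q}\le4^{3m-16}$.

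Consider the test that applies $W^\dag$ to the input and the seed $\ket\gamma$, by sending those $q$ qubits back, and then measures $\Pi$. It has at most $r$ rounds. It accepts $\ket\psi$ with probability at least $1/16>9\theta$. It accepts $\sigma$ with probability at most $\|\sigma\|\,\mathrm{rank}(\Pi)\le4^{-16}\le\theta^4$. So Theorem~\ref{thm:lock} gives
\[
2c-3n+2q+O(1)>n-14r\kappa .
\]
If $q=0$, then $c\ge2n-O(r\kappa)$. Otherwise, substituting $q$ and $6m=3n-6r\kappa$ gives $4c>7n-O(r\kappa)$. Since $\kappa=O(\log n)$, the lower bound holds in both cases.
\end{proof}

Corollary~\ref{cor:rounds} follows by taking $r=\lfloor\delta n/(2C\log n)\rfloor$ in Theorem~\ref{thm:many}. Then $r$ rounds need at least $(\frac74-\frac\delta2)n$ qubits, which is more than $(\frac76-\delta)(\frac32+\frac\delta2)n\ge(\frac76-\delta)\qcomm(\ket\psi)$.

\medskip
Both theorems carry over to any number $k\ge3$ of parties if the extra parties are given trivial outputs, because Charlie can simulate them without additional rounds or communication. For $k\ge4$, however, the analogue of Eq.~\eqref{eq:43} allows a factor of $2-2/k$, and we do not know whether interaction can save that much. Our proofs also rely on the target being pure, and they leave open whether there is a round hierarchy for classical distributions.

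\end{document}
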